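# Gradient Descent with Diminishing Step Sizes Can Be Dense from Every Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** For objectives with locally Lipschitz continuous gradients, Patel and Berahas showed that bounded iterates of gradient descent with diminishing step sizes accumulate only at stationary points, and that unbounded iterates can misbehave from a specially chosen initial point. We show that, without boundedness, the set of subsequential limits can be the whole space for *every* initial point. In each dimension $p\ge2$, and for any countable family of scalar, vanishing, nonsummable step size schedules, we construct one real analytic objective on which this happens under all of the schedules. The objective has a bounded gradient. It can be chosen uniformly close to any convex Lipschitz function that is bounded from below and not coercive, such as the logistic loss on separable data. We also verify that the phenomenon is impossible in dimension one, for coercive objectives, and for constant step sizes.

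## 1. Introduction

Gradient descent with pre-scheduled step sizes never checks whether the objective decreases. If the objective is bounded from below and its gradient is globally Lipschitz continuous, this does no lasting harm: diminishing step sizes drive the gradient to zero [4, Proposition 1.2.4]. Many data science objectives, however, have gradients that are only locally Lipschitz continuous [11, 12].

For such objectives, Patel and Berahas [10] describe two regimes. If the iterates are bounded, their subsequential limits form a connected set of stationary points with empty interior [10, Theorem 3.9]. If the iterates tend to infinity, the objective values can diverge [10, Proposition 4.4]. Their example for the second regime is tuned to one schedule and one initial point.

This leaves two natural hopes for a stronger convergence theorem. First, perhaps it is enough for the iterates to return to a bounded set infinitely often, since the step sizes are eventually small for that set. Second, perhaps failure requires an unlucky initial point, at least for analytic objectives with bounded gradients. We show that both hopes fail in every dimension $p\ge2$. Our contributions, all for scalar step sizes, are as follows.

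1. For any countable family of diminishing schedules, we construct a real analytic objective on which every run of gradient descent is dense in $\mathbb R^p$ (Theorem 3.1). In fact, any compact set of initial points is carried, all at once, into any nonempty open set infinitely often.
2. The objective can approximate, uniformly in value, any convex Lipschitz function that is bounded from below and not coercive, with nearly the same Lipschitz constant. Thus exploding gradients play no role. Among convex Lipschitz functions bounded from below, coercivity is exactly what prevents such an approximation (Corollary 4.2).
3. One objective serves for all computable schedules, and for a generic schedule in the sense of Baire (Corollary 3.9). No objective serves for all schedules (Proposition 4.4).

> Thus, for $p\ge2$, the boundedness hypothesis of [10, Theorem 3.9] cannot be weakened to $\liminf_k\|x_k\|<\infty$. This remains true if the objective is analytic, its gradient is bounded, and the initial point may be chosen freely.

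In Section 2, we fix the setting and review earlier constructions. In Section 3, we build the objective. In Section 4, we examine the hypotheses. Section 5 lists open questions.

## 2. Gradient Descent

### 2.1. Optimization Problem

We minimize $F:\mathbb R^p\to\mathbb R$ under the assumptions of [10].

**Assumption 2.1.** $F$ is bounded from below.

**Assumption 2.2.** $F$ is differentiable, and $\nabla F$ is locally Lipschitz continuous.

Norms are Euclidean, and "smooth" means $C^\infty$. A function is *coercive* if all of its sublevel sets are bounded.

### 2.2. Diminishing Step Sizes

A *schedule* is a sequence of scalars $m_k>0$ with $m_k\to0$ and $\sum_k m_k=\infty$. We write $S_k=\sum_{j<k}m_j$. Gradient descent generates

$$x_{k+1}=x_k-m_k\nabla F(x_k).$$

The matrices $m_kI$ have all four step size properties used in [10]. We call the map $x\mapsto x-m_k\nabla F(x)$ *step $k$*, and we call $\{x_k\}$ the *orbit* of $x_0$. For a set $X$ of initial points, $X_k$ denotes the set of their $k$th iterates.

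### 2.3. Related Constructions in the Literature

The closest examples are those of Patel and Berahas [10, Section 4 and Appendices D and E], and their extensions to other methods by Varner and Patel [12]. These examples prescribe the derivative along one orbit on the real line and interpolate between the iterates. We borrow this idea to steer a single orbit. The new difficulty is to control a continuum of orbits, which pass through the same points at different times.

Daniilidis and Drusvyatskiy [5] give a nonsmooth Lipschitz function on $\mathbb R^4$, a subgradient selection, and an initial point for which square-summable schedules accumulate only at noncritical points. Liang and Montúfar [9] exhibit chaotic behavior for large constant step sizes. To our knowledge, no earlier example makes every orbit of gradient descent dense.

In the positive direction, Absil, Mahony, and Andrews [1] prove that iterates satisfying strong descent conditions on an analytic function either converge or tend to infinity. A convergence-or-divergence alternative is also stated for stochastic gradient descent in [11], and informally in [10, Section 3]. Our example shows that, for diminishing step sizes, divergence in such an alternative cannot mean $\|x_k\|\to\infty$, even with no noise and $m_k=1/(k+1)$. The formal theorems of [10] are unaffected.

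Several of our tools are classical. We use Huber's function [8] and Whitney's approximation by Gaussian convolution [13]. Changing a gradient through a perturbation of small amplitude is in the spirit of Alberti [2]. Obtaining dense orbits by successive perturbations and Baire's theorem follows the tradition of Anosov and Katok [3] and Fathi and Herman [6].

## 3. The Recurrent Regime

**Theorem 3.1.** *Let $p\ge2$. Let $f:\mathbb R^p\to\mathbb R$ be convex, $\ell$-Lipschitz, bounded from below, and not coercive. Let $\mathcal M$ be a countable family of schedules, and let $\varepsilon>0$. There is a real analytic $F:\mathbb R^p\to\mathbb R$ with*

$$|F-f|\le\varepsilon\qquad\text{and}\qquad\|\nabla F\|\le\ell+\varepsilon$$

*that has the following property. For every schedule in $\mathcal M$, every compact set $X$, and every nonempty open set $B$, we have $X_N\subset B$ for infinitely many $N$.*

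*In particular, $F$ satisfies Assumptions 2.1 and 2.2, and under each schedule in $\mathcal M$ the set of subsequential limits of every orbit is $\mathbb R^p$.*

Taking $f=0$ gives a bounded objective with an arbitrarily small Lipschitz constant.

The main work is to achieve one inclusion $X_N\subset B$ by changing an objective only far from the origin. We proceed as follows.

1. In Section 3.1, we build a base objective whose orbits all drain into a tube around a ray. Section 3.2 supplies two tools for modifying it.
2. In Section 3.3, we collapse the iterates of $X$ exactly onto the ray.
3. In Section 3.4, we merge these iterates into one point. This is the key step, and it uses a step size that is smaller than all earlier ones.
4. In Section 3.5, we steer that point into $B$.
5. In Section 3.6, we obtain all the inclusions at once for an analytic objective.

We write $x=(s,y)\in\mathbb R\times\mathbb R^{p-1}$. The first basis vector of $\mathbb R^{p-1}$ is $e_1$, and $y^{(1)}=e_1^\intercal y$. We use two kinds of smooth cutoffs with values in $[0,1]$:

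- $\chi$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
- $\rho_{a,b}$ equals $1$ on $[a,b]$ and $0$ outside $(a-1,b+1)$, is monotone on the two remaining intervals, and satisfies $|\rho_{a,b}'|\le2$.

### 3.1. Construction of the Base Objective

It suffices to treat $\varepsilon=6$. The general case follows by applying this case to $6f/\varepsilon$ and the schedules $\{\varepsilon m_k/6\}$, and multiplying the resulting objective by $\varepsilon/6$.

Some sublevel set of $f$ is unbounded, closed, and convex, so it contains a ray. By convexity, $f$ is nonincreasing in the direction of that ray from every point. After subtracting a constant and applying a Euclidean motion, we may assume that $\inf f=0$, that $f(0)\le1/2$, and that $f$ is nonincreasing in $s$. Put

$$\Gamma=[0,\infty)\times\{0\},\qquad r_0=\frac1{4\ell+1},\qquad T_L=\{(s,y):s>L,\ \|y\|<r_0\}.$$

Then $f\le1$ within distance $2r_0$ of $\Gamma$. Let $f_1$ be the convolution of $\max\{f-1,0\}$ with a smooth probability density supported in the ball of radius $r_0$. This function is smooth, nonnegative, convex, $\ell$-Lipschitz, and nonincreasing in $s$. Its Hessian is bounded, it vanishes within distance $r_0$ of $\Gamma$, and $|f_1-f|\le2$.

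Choose a smooth $\omega$ on $[0,\infty)$ with $0<\omega'\le1$, with $\omega(t)=t$ for $t\le1$, and with $\omega'(t)=t^{-2}$ for $t\ge2$. Define

$$Q(s,y)=e^{-s}+\tfrac12\|y\|^2,\qquad F_0=f_1+\omega\circ Q.$$

We have $\|\nabla Q\|\le Q+\sqrt{2Q}$, $\|\nabla^2Q\|\le1+Q$, and $1+Q\le2e^{\|x\|}$. It follows that $\nabla F_0$ is globally Lipschitz continuous and that, for some $c>0$,

$$|F_0-f|\le5,\qquad\|\nabla F_0\|\le\ell+4,\qquad-\partial_sF_0\ge\omega'(Q)e^{-s}\ge ce^{-3\|x\|}.\tag{3.1}$$

On $T_1$ we have $F_0=Q$, so step $k$ takes the form

$$(s,y)\mapsto\big(s+m_ke^{-s},\,(1-m_k)y\big).\tag{3.2}$$

Call $F$ *admissible* if

- $F-F_0$ has compact support;
- $\nabla F$ is globally Lipschitz continuous and nowhere zero; and
- $\sup|F-F_0|<1$ and $\sup\|\nabla F\|<\ell+5$.

Until Section 3.6, we fix one schedule and one nonempty compact set $X$. A modification of $F$ whose support avoids $X_0,\dots,X_{k-1}$ leaves $X_0,\dots,X_k$ unchanged. We use this fact freely.

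**Lemma 3.2.** *If $F$ is admissible and $L\ge1$, then $X_k\subset T_L$ for all large $k$.*

*Proof.* Increase $L$ so that $F=F_0$ on $\{s>L\}$. Let $d$ be the distance to $\Gamma$, which is a convex function. For small $m>0$, neither of the maps

$$x\mapsto x-2m\nabla f_1(x),\qquad x\mapsto x-2m\nabla(\omega\circ Q)(x)$$

increases $d$. The first is nonexpansive and fixes $\Gamma$ pointwise. The second increases $s$ and multiplies $y$ by a number in $[0,1]$. Hence their average, $x\mapsto x-m\nabla F_0(x)$, does not increase $d$. Since $F=F_0$ outside a compact set and $\nabla F$ is bounded, $d(x_k)$ is bounded along each orbit of $F$.

For an objective that is bounded from below and has a globally Lipschitz continuous gradient, every schedule gives $\nabla F(x_k)\to0$ [4, Proposition 1.2.4]. As $\nabla F$ has no zeros, $\|x_k\|\to\infty$. Thus $s_k\to\infty$ while $y_k$ stays bounded. For $s>L$, convexity gives $y^\intercal\nabla_yf_1\ge f_1(s,y)-f_1(s,0)\ge0$, and so $y^\intercal\nabla_yF\ge\omega'(Q)\|y\|^2$. Therefore $y_k\to0$.

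Take $k_0$ with $m_k\le1/2$ for $k\ge k_0$. By (3.2), the open sets $\{x_0:x_k\in T_L\}$ increase with $k\ge k_0$. They cover $\mathbb R^p$, so one of them contains $X$. ∎

### 3.2. Two Tools

The first tool changes the gradient on a thin set without creating stationary points.

**Lemma 3.3.** *Let $F$ be admissible, let $Z$ be compact, and let $U$ be a neighborhood of $Z$. Let $\zeta$ be smooth near $Z$ and zero on $Z$. Suppose that, on $Z$,*

$$\nabla F+t\nabla\zeta\ne0\quad\text{for all }t\in[0,1],\qquad\|\nabla F+\nabla\zeta\|\le2.$$

*Then there is an admissible $\hat F$ such that $\hat F-F$ is supported in $U$ and $\nabla\hat F=\nabla F+\nabla\zeta$ on $Z$.*

*Proof.* On a small compact neighborhood $V\subset U$ of $Z$, the norms $\|\nabla F+t\nabla\zeta\|$, $t\in[0,1]$, lie in a compact subinterval of $(0,\ell+5)$. Let $\psi$ be a smooth function with values in $[0,1]$ that is supported in $V$ and equals $1$ near $Z$. Put $\hat F=F+\beta\psi\tanh(\zeta/\beta)$. Then

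$$\nabla\hat F=\nabla F+\psi\operatorname{sech}^2(\zeta/\beta)\nabla\zeta+\beta\tanh(\zeta/\beta)\nabla\psi.$$

This has the required value on $Z$. The last term and $\hat F-F$ are both $O(\beta)$, so $\hat F$ is admissible for small $\beta>0$. ∎

The second tool collapses a ball in finitely many steps, however irregular the schedule is. In any dimension, define the Huber function $H=H_{\theta,\tau}$, for $\theta,\tau>0$, by

$$H(0)=0,\qquad\nabla H(y)=\frac{\theta y}{\max\{\|y\|,\tau\}}.$$

Its gradient is Lipschitz continuous, and $0\le H(y)\le\theta\|y\|$.

**Lemma 3.4.** *Suppose $\theta m_j\le r$ for all $j\ge j_1$. Consider gradient descent on $H_{\theta,\tau}$.*

1. *If $\tau\le r$, each step $j\ge j_1$ maps $\{\|y\|\le r\}$ into itself.*
2. *There are $k\ge j_1$ and $\tau\le r$ for which steps $j_1,\dots,k$ map this ball to $\{0\}$.*

*Proof.* Write $t_j=\|y_j\|$. If $t_j\ge\tau$, then $t_{j+1}=|t_j-\theta m_j|$. Otherwise, $t_{j+1}\le|\tau-\theta m_j|$. In both cases,

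$$t_{j+1}\le\max\{\tau,\ t_j-\theta m_j,\ \theta m_j-\tau\}.\tag{3.3}$$

This proves the first statement.

For the second, put $b_{j_1}=2r/\theta$ and $b_{j+1}=\max\{b_j-m_j,m_j\}>0$. If $b_j>2m_j$ for all $j$, then $b_{j+1}=b_j-m_j$ for all $j$, which contradicts $\sum_jm_j=\infty$. So there is a $k\ge j_1$ with $b_k\le2m_k$. Set $\tau=\theta m_k$.

By induction from (3.3), $t_j\le\max\{\tau,\theta b_j-\tau\}$ for $j\ge j_1$. Hence $t_k\le\tau$. On that range $m_k\nabla H(y)=y$, so $y_{k+1}=0$. ∎

### 3.3. Collapsing the Iterates onto a Ray

**Lemma 3.5.** *Let $F$ be admissible and let $R>0$. There is an admissible $\hat F$, equal to $F$ on $\{\|x\|\le R\}$, for which $X_k\subset\Gamma$ for all large $k$.*

*Proof.* Fix $L_0\ge1$ with $F=F_0$ on $\{s>L_0\}$. By Lemma 3.2, there is a $k_0$ such that $X_j\subset T_{L_0}$ and $m_j\le1/2$ for $j\ge k_0$. For these $j$, (3.2) gives $\|y_{j+1}\|\le e^{-m_j}\|y_j\|$ and $e^{s_{j+1}}\le e^{s_j}+2m_j$. Thus there is a $C$ such that, for all $j\ge0$,

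$$\|y\|\le Ce^{-S_j}\quad\text{and}\quad s\le\log(C+2S_j)\qquad\text{on }X_j.$$

Put $r=Ce^{-S_{j_0}}$ and $L=\log(C+2S_{j_0})$. By taking $j_0\ge k_0$ large, we make $r$ as small as we wish and ensure

$$L\ge\max\{R,L_0\},\qquad2r<r_0,\qquad16r^2\le e^{-L-2}.$$

For $\tau\le r$ and $L'\ge L+2$ to be chosen, let $H=H_{2r,\tau}$ and

$$\hat F=F+\rho_{L+2,L'}(s)\,\chi(\|y\|/r)\,\big(H(y)-\tfrac12\|y\|^2\big).$$

The added term is supported in $T_L$, away from $X_0,\dots,X_{j_0}$. Its value and gradient are $O(r)$, uniformly in $\tau$ and $L'$.

For $\|y\|\le2r$ we have $\|\nabla H(y)\|\ge\|y\|$, so $0\le H-\frac12\|y\|^2\le4r^2$. Since $\rho_{L+2,L'}$ increases only where $s\le L+2$,

$$\tfrac12e^{-s}\le-\partial_s\hat F\le1\qquad\text{on }T_{L_0}.\tag{3.4}$$

Hence $\hat F$ is admissible when $j_0$ is large.

Where $s>L_0$ and $\|y\|\le r$, the update of $y$ is a convex combination of $(1-m_j)y$ and a step for $H$. By Lemma 3.4(1), $\|y\|\le r$ on $X_j$ for all $j\ge j_0$. By (3.4), there is a $j_1\ge j_0$, independent of $\tau$ and $L'$, such that $s\ge L+2$ on $X_j$ for $j\ge j_1$.

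Take $k$ and $\tau$ from Lemma 3.4(2), and then set $L'=L+2+S_k$. By (3.4), $s\le L'$ on $X_j$ for $j\le k$. So steps $j_1,\dots,k$ act on $y$ exactly as steps for $H$, and $X_{k+1}\subset\Gamma$. Later steps preserve $y=0$ and increase $s$. ∎

### 3.4. Merging the Iterates into a Point

On the ray, some orbits trail others. We cannot halt the leaders there, because that would create a stationary point. Off the ray, we can halt motion in $s$ while a slight slope in $y$ keeps the gradient nonzero. The next lemma uses this to merge orbits that arrive at a common height at a common time.

**Lemma 3.6.** *There is an $\alpha_0>0$, depending only on $r_0$, with the following property. Let $F$ be admissible and equal to $F_0$ on $\{s>L\}$, where $L\ge1$. Let $L'\ge L+2$ and $0<\alpha\le\alpha_0$, and suppose $m_j\le1/2$ for $j>n$. Then there are $k>n$ and a function $P$, supported in $\{s\ge L+1,\ \alpha/8\le\|y\|\le3\alpha\}$, such that*

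1. *$F+P$ is admissible; and*
2. *steps $n+1,\dots,k$ for $F+P$ map $[L+2,L']\times\{\alpha e_1\}$ to a single point, and all intermediate iterates have $\|y\|\ge\alpha/2$.*

*Proof.* Fix a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $[\alpha/4,2\alpha]$ and is supported in $[\alpha/8,3\alpha]$. For $a\ge L'+3$ and $\tau\le1$, put $\theta=e^{-a-2}/2$ and

$$\phi(s)=\big(1-\rho_{a-1,a+1}(s)\big)e^{-s}+\rho_{a-1,a+1}(s)H_{\theta,\tau}(s-a).$$

On $[a-2,a+2]$ we have $0\le H_{\theta,\tau}(s-a)\le2\theta\le e^{-s}$. Differentiating, we obtain

$$\theta\le-\phi'(s)\le1\qquad\text{for }1\le s\le a-1.\tag{3.5}$$

Also, $\phi(s)-e^{-s}$ and its derivative are $O(e^{-a})$, uniformly in $\tau$. Fix $a$ so large that

$$P_1(s,y)=\psi(\|y\|)\big(\phi(s)-e^{-s}\big)$$

satisfies $|P_1|+\|\nabla P_1\|\le\alpha/16$ for every $\tau\le1$.

Run gradient descent on $\phi$ from $[L+2,L']$, starting with step $n+1$. By (3.5), points to the left of $a-1$ advance by an amount between $\theta m_j$ and $1/2$. The interval $[a-1,a+1]$ is invariant by Lemma 3.4(1). So all points lie in this interval at some time $j_1>n$ that is independent of $\tau$. Lemma 3.4(2) now gives $\tau$ and $k$ for which steps $n+1,\dots,k$ map $[L+2,L']$ to $\{a\}$.

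Put $\delta=\alpha/(2+2S_{k+1})$. Choose a smooth $w$ such that

- $w(t)=t^2/2$ outside $[\alpha/4,2\alpha]$;
- $0<w'\le4\alpha$ on $[\alpha/4,2\alpha]$; and
- $w'=\delta$ on $[\alpha/2,\alpha]$.

Such a $w$ exists because the required integral of $w'$ over $[\alpha/4,2\alpha]$, namely $63\alpha^2/32$, lies strictly between $\delta\alpha/2$ and $\delta\alpha/2+5\alpha^2$. Define

$$P=P_1+\rho_{L+2,a+2}(s)\big(w(\|y\|)-\tfrac12\|y\|^2\big).$$

Both $P$ and $\nabla P$ are $O(\alpha)$, with absolute constants. For small $\alpha_0$, the support of $P$ lies in $T_L$, where $F=Q$, and the size bounds for admissibility hold.

To exclude stationary points, consider the derivative of $Q+P$ with respect to $t=\|y\|$. For $t\in[\alpha/4,2\alpha]$, it is a convex combination of $t$ and $w'(t)$. Elsewhere on the support of $P$, it is at least $\alpha/8-\alpha/16$. It is positive in both cases, so $F+P$ is admissible.

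Finally, where $L+2\le s\le a+1$ and $\alpha/2\le\|y\|\le\alpha$, we have

$$\nabla(F+P)=\big(\phi'(s),\ \delta y/\|y\|\big).$$

So all points of the segment keep a common $y$, whose norm falls by less than $\alpha/2$ in total. Their $s$-coordinates follow gradient descent on $\phi$ and merge at $a$. ∎

It remains to lift all the orbits to a common height in a single step. For this, some $X_n$ must be disjoint from all earlier $X_j$, so that we can modify the objective near $X_n$ alone. We arrange this by making $y^{(1)}$ record the previous value of $s$. A point then reveals the size of the step that produced it, and a step smaller than all earlier ones leads to points that no orbit from $X$ has visited.

**Proposition 3.7.** *Let $F$ be admissible and let $R>0$. There is an admissible $\hat F$, equal to $F$ on $\{\|x\|\le R\}$, for which some $X_k$ is a single point.*

*Proof.* By Lemma 3.5, we may assume $X_j\subset\Gamma$ for large $j$. Fix $L_0\ge1$ with $F=F_0$ on $\{s>L_0\}$. By Lemma 3.2, we can choose $j_0$ so that $m_j\le\min\{1/2,\alpha_0\}$ for $j\ge j_0$ and $X_{j_0}\subset I\times\{0\}$, where $I\subset(L_0,\infty)$ is a nondegenerate compact interval. Let $L$ exceed $R$, $\max I$, and the $s$-coordinates on $X_0,\dots,X_{j_0}$.

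For $\xi\in I$, put $s_{j_0}(\xi)=\xi$ and $s_{j+1}=s_j+m_je^{-s_j}$. Each $s_j$ has a positive derivative on $I$, and $s_j\to\infty$ uniformly. A positive sequence tending to zero reaches a new strict minimum infinitely often. So we can choose $n\ge j_0+2$ with

$$s_{n-1}\ge L+2\ \text{ on }I,\qquad m_{n-1}<m_j\ \text{ for all }j<n-1.\tag{3.6}$$

Put $\alpha=m_n$ and $L'=\max_Is_n+2$, and take $P$ from Lemma 3.6. For $\mu,\nu>0$, define

$$h(s)=\rho_{L+2,L'}(s)e^{\mu s},\qquad F^\nu=F+P-\nu\,h(s)\,y^{(1)}\chi(32\|y\|/\alpha).$$

For fixed $\mu$ and small $\nu$, the function $F^\nu$ is admissible. We choose $\mu$ first and $\nu$ second.

*Separation.* Starting from $(\sigma_{j_0},\eta_{j_0})=(\xi,0)$, define

$$\sigma_{j+1}=\sigma_j+m_je^{-\sigma_j}+\nu^2m_jh'(\sigma_j)\eta_j,\qquad\eta_{j+1}=(1-m_j)\eta_j+m_jh(\sigma_j).$$

These quantities are smooth in $(\nu,\xi)$, including at $\nu=0$, where $\sigma_j=s_j$. For small $\nu>0$ and $j_0\le j\le n$, the points $(\sigma_j,\nu\eta_je_1)$ lie in $\{s>L_0,\ \|y\|<\alpha/32\}$. There $F^\nu=Q-\nu h(s)y^{(1)}$, so these points are the iterates of $F^\nu$ from $(\xi,0)$.

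We claim that, for $\nu=0$ and large $\mu$,

$$\big(\sigma_n(\xi),\eta_n(\xi)\big)\ne\big(\sigma_j(\xi'),\eta_j(\xi')\big)\qquad\text{for all }\xi,\xi'\in I,\ j_0\le j<n.\tag{3.7}$$

Suppose $s_n(\xi)=s_j(\xi')$. Then $j>j_0$, because $s_n>L$. The expression $s+me^{-s}$ is strictly increasing in both $s>0$ and $m\in(0,1/2]$. Hence (3.6) forces $s_{j-1}(\xi')<s_{n-1}(\xi)$. By compactness, there is a $\gamma>0$, independent of $\mu$, such that $s_{j-1}(\xi')\le s_{n-1}(\xi)-\gamma$ for all such triples $(j,\xi,\xi')$. The recursion for $\eta$ gives

$$\eta_n(\xi)\ge m_{n-1}e^{\mu s_{n-1}(\xi)},\qquad\eta_j(\xi')\le S_ne^{\mu s_{j-1}(\xi')}\le S_ne^{-\mu\gamma}e^{\mu s_{n-1}(\xi)}.$$

Fixing $\mu$ with $S_ne^{-\mu\gamma}<m_{n-1}$ proves the claim.

By compactness again, (3.7) persists for small $\nu>0$. The arc

$$Z=\{(\sigma_n(\xi),\nu\eta_n(\xi)e_1):\xi\in I\}$$

then contains $X_n$, lies in $\{L+2<s<L'-1\}$, and is disjoint from $X_0,\dots,X_{n-1}$.

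*Lifting.* For small $\nu$, the derivative of $\sigma_n$ is bounded away from zero on $I$. So $Z$ is a graph $y=g(s)e_1$, where $g$ is smooth and $g,g'=O(\nu)$. Step $n$ for $F^\nu$ sends $(s,g(s)e_1)$ to a point with $y=q(s)e_1$, where

$$q=(1-m_n)g+\nu m_nh=O(\nu).$$

Put $\zeta(s,y)=\big(q(s)/m_n-1\big)\big(y^{(1)}-g(s)\big)$. On $Z$, we have $\zeta=0$ and

$$\nabla\zeta=(q/m_n-1)(-g',e_1)=(0,-e_1)+O(\nu),\qquad\nabla F^\nu=(-e^{-s},0)+O(\nu).$$

Thus, for small $\nu$, the $s$-component of $\nabla F^\nu+t\nabla\zeta$ lies in $(-1,0)$ for all $t\in[0,1]$, and $\|\nabla F^\nu+\nabla\zeta\|\le2$.

Apply Lemma 3.3 to $F^\nu$, with a neighborhood $U\subset\{s>L,\ \|y\|<\alpha/8\}$ of $Z$ that avoids $X_0,\dots,X_{n-1}$. Call the result $\hat F$. Its step $n$ sends every point of $Z$ to the height $q-m_n(q/m_n-1)=\alpha$, and increases $s$ by less than $1/2$. Therefore

$$X_{n+1}\subset[L+2,L']\times\{\alpha e_1\}.$$

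Since $\hat F=F+P$ wherever $\|y\|>\alpha/8$, Lemma 3.6 finishes the proof. ∎

### 3.5. Steering the Point

We may not modify the objective near the target. So we carry the merged point far upstream of the target and release it.

**Proposition 3.8.** *Let $F$ be admissible, let $R>0$, and let $B$ be a nonempty open set. There is an admissible $\hat F$, equal to $F$ on $\{\|x\|\le R\}$, for which some $X_k$ is contained in $B$.*

*Proof.* By Proposition 3.7, we may assume that $X_{k_0}$ is a single point. Let $K$ be a closed ball containing $\{\|x\|\le R\}$ and $X_0,\dots,X_{k_0}$. By Lemma 3.2, the merged orbit leaves $K$. Let $n$ be its first time outside $K$, and write $X_n=\{z_n\}$.

Pick $b\in B$. The solution of $x'=\nabla F(x)$ from $b$ must leave $K$, because inside $K$ the value of $F$ increases at a rate of at least $\min_K\|\nabla F\|^2>0$. So there are $a\notin K$ and $T\ge0$ with $\Phi_T(a)=b$, where $\Phi$ is the flow of $-\nabla F$.

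Start gradient descent at time $N$ from a point $z_N$. Since $\nabla F$ is bounded and Lipschitz continuous, the error bound for Euler's method gives

$$\|z_j-\Phi_{S_j-S_N}(a)\|\le C\Big(\|z_N-a\|+\sup_{i\ge N}m_i\Big)\qquad\text{when }0\le S_j-S_N\le T+1,$$

with $C$ independent of $N$ and $z_N$. Let $N'\ge N$ be the first index with $S_{N'}-S_N\ge T$. Then there is an open ball $A$ around $a$, disjoint from $K$, such that for all large $N$, $z_N\in A$ implies $z_{N'}\in B$.

As $p\ge2$, a polygonal path joins $z_n$ to $a$ outside $K$. Fix a large $N>n$ such that $S_N-S_n$ exceeds the length of this path and all steps $j\ge N$ are injective. Placing points along the path gives $z_{n+1},\dots,z_N\notin K$ with $z_N\in A$ and $\|z_{j+1}-z_j\|<m_j$ for $n\le j<N$. These are open conditions. We perturb $z_{n+1},\dots,z_N$ in turn so that, in addition,

1. the points of $Z=\{z_n,\dots,z_{N-1}\}$ are distinct;
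2. $g_j=(z_j-z_{j+1})/m_j$ and $\nabla F(z_j)$ are linearly independent for $n\le j<N$; and
3. the gradient descent iterates $z_N,\dots,z_{N'}$ avoid $Z$.

Each choice only has to avoid a line and finitely many points. For the third condition, this follows from injectivity.

Near each $z_j\in Z$, put $\zeta(x)=(g_j-\nabla F(z_j))^\intercal(x-z_j)$. The second condition and $\|g_j\|<1$ give the hypotheses of Lemma 3.3. Apply it with $U$ disjoint from $K$ and from $z_N,\dots,z_{N'}$. For the resulting $\hat F$, the merged orbit follows $z_n,\dots,z_{N'}$, and so $X_{N'}\subset B$. ∎

### 3.6. Passing to an Analytic Objective

*Proof of Theorem 3.1.* Let $\mathcal E$ be the Banach space of $C^1$ functions $D$ for which $e^{3\|x\|}(|D(x)|+\|\nabla D(x)\|)$ tends to zero at infinity, normed by the supremum of this quantity. Compactly supported functions are dense in $\mathcal E$. Translation by $v$ has norm at most $e^{3\|v\|}$, so translations act strongly continuously.

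Let $\mathcal O$ consist of those $F\in F_0+\mathcal E$ that have no stationary points and satisfy $\sup|F-F_0|<1$ and $\sup\|\nabla F\|<\ell+5$. By (3.1), each such $F$ has $\inf_xe^{3\|x\|}\|\nabla F(x)\|>0$. Hence $\mathcal O$ is open in $F_0+\mathcal E$. It contains every admissible function.

Whitney's theorem [13, Lemma 6] approximates a $C^1$ function on $\mathbb R^p$ by a real analytic function, with the errors in value and gradient bounded by any prescribed positive continuous function. Applied to $F_0$ with a small multiple of $e^{-4\|x\|}$, it gives a real analytic $F_*\in\mathcal O$.

Let $\mathcal A$ be the set of entire functions $E$ on $\mathbb C^p$ that are real on $\mathbb R^p$ and satisfy $F_*+E\in\mathcal O$. Let $\overline{\mathcal A}$ be its closure under locally uniform convergence on $\mathbb C^p$. This is a nonempty, completely metrizable space. For each $E\in\overline{\mathcal A}$, the function $F=F_*+E$ is real analytic, with $|F-f|\le6$ and $\|\nabla F\|\le\ell+5$.

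Fix a schedule, a nonempty compact set $X$, and a nonempty open set $B$. Let $\mathcal U$ be the set of $E\in\overline{\mathcal A}$ for which gradient descent on $F_*+E$ gives $X_N\subset B$ for some $N$. Finitely many steps from a compact set depend continuously on the objective under locally uniform $C^1$ convergence. So $\mathcal U$ is open.

To show that $\mathcal U$ is dense, take $E\in\mathcal A$ and $R>0$, and put $G=F_*+E$. As $R'\to\infty$, the smooth functions

$$F_0+\chi(\|x\|/R')(G-F_0)$$

converge to $G$ in $F_0+\mathcal E$. For large $R'$, they are therefore admissible and equal to $G$ on $\{\|x\|\le3R\}$. Proposition 3.8 gives an admissible $\hat F$, equal to $G$ on this ball, with $X_N\subset B$ for some $N$. Put $D=\hat F-G\in\mathcal E$ and

$$D_t(z)=(2\pi t)^{-p/2}\int_{\mathbb R^p}D(v)\exp\Big(-\frac1{2t}\sum_{i=1}^p(z_i-v_i)^2\Big)\,dv.$$

Each $D_t$ is entire. By the stated properties of translations, $D_t\to D$ in $\mathcal E$ as $t\downarrow0$. Hence $G+D_t\to\hat F$, and $E+D_t\in\mathcal U$ for small $t$.

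Since $D$ vanishes for $\|v\|\le3R$, every $z\in\mathbb C^p$ with $\|z\|\le R$ satisfies

$$|D_t(z)|\le(2\pi t)^{-p/2}e^{-3R^2/(2t)}\|D\|_{L^1}.$$

The right side tends to zero as $t\downarrow0$. As $R$ is arbitrary, $E$ lies in the closure of $\mathcal U$. So $\mathcal U$ is dense.

Now let the schedule range over $\mathcal M$, let $X$ range over the closed balls of integer radius about the origin, and let $B$ range over a countable base of nonempty open sets. By Baire's theorem, some $E$ belongs to all the corresponding sets $\mathcal U$. For $F=F_*+E$, every compact set is therefore carried into every nonempty open set at some time. To obtain arbitrarily late times, remove from $B$ finitely many initial iterates of one point of $X$. ∎

The schedules form a $G_\delta$ subset of the separable Banach space $c_0$ of null sequences. So Baire's theorem applies to them as well.

**Corollary 3.9.** *In Theorem 3.1, $F$ can be chosen so that the conclusion holds for every computable schedule and for a dense $G_\delta$ set of schedules.*

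*Proof.* Let $\mathcal M$ contain the countably many computable schedules and a countable dense set of schedules. For fixed $X$ and $B$, the schedules with $X_N\subset B$ for some $N$ form an open set containing $\mathcal M$. Intersect these sets over the countably many pairs $(X,B)$ used above. ∎

## 4. Necessity of the Hypotheses

The results of this section are elementary, and we include them to mark the limits of Theorem 3.1. First, the gradient of $F$ cannot be globally Lipschitz continuous. If it were, all subsequential limits would be stationary [4, Proposition 1.2.4]. A dense orbit would then force $F$, and hence the orbit, to be constant.

Next, we consider the dimension and coercivity. The coercive case is the usual capture argument.

**Proposition 4.1.** *Let $F$ satisfy Assumption 2.2, and suppose that $p=1$ or that $F$ is coercive. Under any schedule, an orbit with $\liminf_k\|x_k\|<\infty$ is bounded.*

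*Proof.* Suppose $\|x_k\|\le R$ infinitely often.

Let $p=1$. If $F'<0$ on $[R,\infty)$, an iterate above $R$ could never return, so there is no such iterate; in this case put $a=R$. Otherwise, choose $a\ge R$ with $F'(a)\ge0$. Define $b\le-R$ symmetrically. For large $k$, step $k$ is a nondecreasing map on $[b,a]$. In every case, $x_k\in[b,a]$ then implies $x_{k+1}\in[b,a]$.

Let $F$ be coercive. The orbit visits some compact sublevel set $K$ infinitely often. Let $C>0$ be a Lipschitz constant of $\nabla F$ on a ball containing the unit neighborhood of $K$. For large $k$, we have $m_k\le1/C$, and step $k$ moves points of $K$ by at most $1$. Such a step does not increase $F$ on $K$, so it maps $K$ into itself. ∎

**Corollary 4.2.** *Let $p\ge2$, fix a schedule, and let $f$ be convex, Lipschitz, and bounded from below. Then $f$ is a uniform limit of objectives that satisfy Assumption 2.2 and have only dense orbits if and only if $f$ is not coercive.*

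*Proof.* One direction is Theorem 3.1. For the other, a function at bounded uniform distance from a coercive function is coercive, and Proposition 4.1 applies. ∎

It also matters that the step sizes vary. The following fact is a case of a theorem of Gottschalk [7].

**Proposition 4.3.** *For a $C^1$ objective and a constant step size, some orbit is not dense.*

*Proof.* Let $G$ be the step map, and let $K$ be the closed unit ball. If all orbits were dense, compactness would give an $N$ such that every point of $K$ returns to the interior of $K$ after between $1$ and $N$ steps. Orbits from $K$ would then stay in the compact set $\bigcup_{j\le N}G^j(K)$, a contradiction. ∎

Finally, the countable family in Theorem 3.1 cannot be replaced by the family of all schedules.

**Proposition 4.4.** *Let $F$ satisfy Assumptions 2.1 and 2.2. For each $x_0$, there is a schedule under which the orbit of $x_0$ is not dense.*

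*Proof.* Let $C(x)$ be $1+\|\nabla F(x)\|$ plus the least Lipschitz constant of $\nabla F$ on the closed unit ball around $x$. This function is locally bounded. Put $m_k=\min\{1/(k+1),1/C(x_k)\}$. Then

$$F(x_{k+1})\le F(x_k)-\tfrac12m_k\|\nabla F(x_k)\|^2,$$

so $\sum_km_k\|\nabla F(x_k)\|^2<\infty$.

If $\sum_km_k$ were finite, the Cauchy–Schwarz inequality would bound the orbit. Then $m_k=1/(k+1)$ for large $k$, a contradiction. So $\{m_k\}$ is a schedule. The orbit avoids the open set $\{F>F(x_0)\}$, and it is constant if that set is empty. ∎

## 5. Conclusion

In dimension two and higher, gradient descent with scalar diminishing step sizes has a third regime, in which the iterates neither stay bounded nor tend to infinity. We have shown that this regime can contain every initial point and can have the whole space as its limit set. This happens for analytic objectives with bounded gradients whose values are arbitrarily close to those of a noncoercive convex function. Three questions remain open.

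1. Can one objective make every orbit dense for the entire uncountable family $m_k=c(k+1)^{-\gamma}$, with $c>0$ and $0<\gamma\le1$?
2. Does Theorem 3.1 hold for all the matrix-valued schedules allowed in [10]? Our merging argument uses scalar steps.
3. For a given schedule, is there an objective with a bounded gradient, satisfying Assumptions 2.1 and 2.2, for which $F(x_k)\to\infty$ from every initial point? When $f$ is unbounded above, Theorem 3.1 gives only $\limsup_kF(x_k)=\infty$.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] G. Alberti, *A Lusin type theorem for gradients*, J. Funct. Anal., 100 (1991), pp. 110–118.

[3] D. V. Anosov and A. B. Katok, *New examples in smooth ergodic theory. Ergodic diffeomorphisms*, Trans. Moscow Math. Soc., 23 (1970), pp. 1–35.

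[4] D. P. Bertsekas, *Nonlinear Programming*, Athena Scientific, 2016.

[5] A. Daniilidis and D. Drusvyatskiy, *Pathological subgradient dynamics*, arXiv:1910.13604, 2019.

[6] A. Fathi and M. R. Herman, *Existence de difféomorphismes minimaux*, Astérisque, 49 (1977), pp. 37–59.

[7] W. H. Gottschalk, *Orbit-closure decompositions and almost periodic properties*, Bull. Amer. Math. Soc., 50 (1944), pp. 915–919.

[8] P. J. Huber, *Robust estimation of a location parameter*, Ann. Math. Statist., 35 (1964), pp. 73–101.

[9] S. Liang and G. Montúfar, *Gradient descent with large step sizes: Chaos and fractal convergence region*, arXiv:2509.25351, 2025.

[10] V. Patel and A. S. Berahas, *Gradient descent in the absence of global Lipschitz continuity of the gradients*, arXiv:2210.02418, 2022.

[11] V. Patel, S. Zhang, and B. Tian, *Global convergence and stability of stochastic gradient descent*, arXiv:2110.01663, 2021.

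[12] C. Varner and V. Patel, *The challenges of optimization for data science*, arXiv:2404.09810, 2024.

[13] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.
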